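# Exact Topology-Independent Stability Limits for Hybrid AC/DC Systems with Inductive DC Lines and Coherent Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**—Saba and Groß proved that a hybrid AC/DC system with passive buses and resistive DC lines is small-signal stable for every topology and line strength if the converters on each DC network share one dual-port grid-forming control. We determine how much of this guarantee survives when the DC lines have inductance. We consider unloaded systems with lossless quasi-static AC lines, linear devices of arbitrary rating, and one control per DC network. First, we give a closed-form bound on DC network strength that is necessary and sufficient for small-signal stability of all topologies. The bound is infinite exactly when $\gamma(\nu+\rho)\ge1$, where $\gamma$ is the least damper time constant, $\nu$ is the corner frequency of the control, and $\rho$ is the least resistance-to-inductance ratio of the DC lines. Second, with sinusoidal AC power flow, the exact bound for excluding sustained power oscillations is $(\sqrt\nu+\sqrt{\nu+\rho})^2$, whatever the damper windings. Between the two bounds, every network is small-signal stable, yet a three-bus network has an attracting solution on which a synchronous condenser slips poles forever. Third, we characterize the passive linear controls from DC voltage to AC frequency that are safe at all DC strengths, and prove a sharp lower bound on their DC voltage gain.

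## I. Introduction

Transmission systems increasingly combine synchronous machines, power converters, and high voltage DC (HVDC) links. Their topology changes often, and no single party has a model of every device. This motivates stability conditions that can be checked for each device or subnetwork and then hold for every interconnection.

For AC systems, such conditions follow from passivity and frequency domain multipliers [1]–[3]. For hybrid systems, passivity conditions on interlinking converters are given in [4], and dual-port grid-forming (GFM) control is analyzed with static line models in [5], [6]. The starting point of this article is the theorem of Saba and Groß [7]. It combines passivity of each bus with a coherence condition on each DC network, and it covers synchronous condensers through a derivative model of their damper windings. If the converters on a DC network have identical dual-port controls, the coherence condition holds at every line strength.

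The DC lines in [7] are resistors, and line dynamics and nonlinearities are left open. The later work [8] incorporates the dynamics of AC lines and finds that derivative action counteracts their destabilizing effect, but it does not include DC networks. Dual-port control with line dynamics is studied numerically in [9], which cautions that conditions derived for static lines can mislead. To our knowledge, no necessary and sufficient topology-independent condition is known for dual-port control with inductive DC lines.

The main contribution of this article is to find the exact limits in the case most favorable to [7], namely identical controls within each DC network. We retain the linear device models, the lossless quasi-static AC network, and the no-load operating point of [7], and allow all device ratings.

1. Theorem 1 gives the largest DC strength up to which all topologies are small-signal stable. Without a strength bound, controls on *different* DC networks must be coordinated with each other and with the machines. If virtual synchronous machines are allowed, no positive inductance is small enough (Corollary 1).
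2. Theorem 2 gives the corresponding limit for sinusoidal AC power flow. It is always finite, even when the small-signal limit is infinite. Small-signal stability on every network therefore does not exclude attracting asynchronous operation at no load.
3. Theorem 3 considers every linear control from DC voltage to AC frequency that makes the converter passive. Safety at all DC strengths is equivalent to one phase inequality. This inequality forces a DC voltage gain of at least $1/(\rho C)$ on a symmetric link between stiff grids, where $C$ is the converter capacitance. The bound is sharp.

Several tools are classical. Our multiplier is of Popov type, as in [1]. Proving necessity by attaching a destabilizing passive load goes back to [10]; see also [11]. The global convergence argument is of the kind used for pendulum-like systems [12]. The asynchronous solution is an instance of false lock in phase-locked loops [13], and we prove its existence and stability directly.

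Sec. II reviews the component models and Sec. III assembles them. Sec. IV states the results, Sec. V applies them, and Sec. VI concludes. All proofs are in the Appendix.

## II. Review of Power System Models

### A. AC Transmission Network

Bus $i$ has angle $\theta_i$ and frequency deviation $\omega_i=\dot\theta_i$. Voltage magnitudes are constant, and the power injected into the AC network is

$$P_i(\theta)=\sum_l b_{il}\sin(\theta_i-\theta_l),\qquad b_{il}=b_{li}\ge0. \tag{1}$$

Linearizing at $\theta=0$ gives $P=L_{\rm ac}\theta$, where $L_{\rm ac}$ is a graph Laplacian.

### B. Machines and Converters

As in [7], a bus is described by transfer functions $g_i$ and $k_i$ whose product maps net power to frequency. For a converter, $g_i$ maps power to DC voltage and $k_i$ is the control. We write $y_i=1/(g_ik_i)$. Changing the rating of a device multiplies $y_i$ by a positive constant.

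Table I lists the devices of [7]. Here $J$ is the inertia, $\gamma_0$ the damper constant, $C$ the DC capacitance, and $d\ge0$ the voltage sensitivity of a DC resource. All other parameters are positive. The last column is explained in Sec. IV-A.

**Table I. Bus dynamics and damper times**

| Device | $y_i(s)$ | $\gamma_i$ |
|---|---|---|
| Synchronous condenser | $Js/(1+\gamma_0s)$ | $\gamma_0$ |
| Synchronous generator | $\big(Js+\frac{k_g}{1+T_gs}\big)/(1+\gamma_0s)$ | $\gamma_0$ |
| Dual-port GFM converter | $(Cs+d)/\big(\alpha(1+s/\nu)\big)$ | $1/(\nu-d/C)$ if $\nu>d/C$, else $\infty$ |
| Droop converter | $1/m_p$ | $\infty$ |
| Virtual synchronous machine (VSM) | $(1+Ts)/m_p$ | $0$ |

Let $\overline{\mathbb C}_+$ be the closed right half-plane. A real rational control $k$ is *admissible* if

- $k^{-1}\in\mathscr H_\infty$ and $0<k(0)<\infty$,
- $k(s)/s$ is proper, and
- $\Re(s/k(s))>0$ on $\overline{\mathbb C}_+\setminus0$.

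These are the bus-level conditions of [7] for an HVDC converter, together with properness and a finite positive steady-state gain. The dual-port GFM control

$$k(s)=\alpha(1+s/\nu),\qquad\alpha,\nu>0, \tag{2}$$

is admissible.

### C. DC Networks with Line Inductance

A DC subnetwork is a connected component of the DC graph with at least two buses. Its converters have $g_i^{-1}=C_is+d_i$ with $C_i>0$ and $d_i\ge0$, and they share one admissible control $k$. The current $\iota_e$ in line $e=(i,l)$ obeys

$$\ell_e\dot\iota_e=-r_e\iota_e+v_i-v_l,\qquad r_e,\ell_e>0,$$

where $v_i$ is the DC voltage deviation. With $\rho_e=r_e/\ell_e$ and the incidence vector $a_e$, the DC Laplacian becomes

$$L_{\rm dc}(s)=\sum_e\frac{\rho_e}{s+\rho_e}\,\frac{a_ea_e^\top}{r_e}.$$

The model of [7] uses $L_{\rm dc}(0)$ in place of $L_{\rm dc}(s)$. Let $\mathbf C=\operatorname{diag}(C_i)$ and $\mathbf D=\operatorname{diag}(d_i)$. The *strength* of the subnetwork is the largest eigenvalue of $\mathbf C^{-1/2}L_{\rm dc}(0)\mathbf C^{-1/2}$.

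## III. Interconnected System Model

### A. Small-Signal Model

Let $Y(s)$ be block diagonal, with a block $y_i(s)$ for each bus outside the DC subnetworks and a block

$$Y_{\rm dc}(s)=\frac{s\mathbf C+\mathbf D+L_{\rm dc}(s)}{k(s)} \tag{3}$$

for each DC subnetwork. Up to sign, the transfer function from load to frequency is

$$H(s)=\big(Y(s)+L_{\rm ac}/s\big)^{-1}.$$

The system is *small-signal stable* if $H$ and $K^{-1}H$ belong to $\mathscr H_\infty$, where $K=\operatorname{diag}(k_i)$.

### B. Large-Signal Model

The large-signal model keeps the sine in (1). Its state consists of $\theta$ and the state of a minimal realization of $Z=Y^{-1}$. This realization has input $-P(\theta)$ and output $\omega=\dot\theta$. There is no load. The system is *oscillation-free* if $P(\theta(t))\to0$ for every initial condition.

### C. A Three-Bus System

All necessity proofs use the network

$$\text{bus }0\ \ \overset{\text{AC}}{\longleftrightarrow}\ \ \text{bus }1\ \ \overset{\text{DC}}{\longleftrightarrow}\ \ \text{bus }2 .$$

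Unless stated otherwise, bus 0 is a synchronous condenser. The AC line has susceptance $b$. The DC line has $1/r_e=\lambda$ and $\rho_e=\rho$. Converter 1 has $C_1=1$ and $d_1=0$. Converter 2 is a large storage unit with $C_2=d_2=N$. The DC strength is $\lambda(1+1/N)$.

The transfer function from power to frequency of the DC subnetwork at bus 1 is

$$z_N(s)=k(s)\Big[s+\Big(\frac{s+\rho}{\lambda\rho}+\frac1{N(s+1)}\Big)^{-1}\Big]^{-1}.$$

As $N\to\infty$, it tends to $1/\eta(s)$, where

$$\eta(s)=\eta(s;\lambda,\rho)=\frac1{k(s)}\Big(s+\frac{\lambda\rho}{s+\rho}\Big). \tag{4}$$

With the control (2) and the inductance removed, this system satisfies all conditions of [7] for every choice of its parameters.

## IV. Stability Analysis

### A. Exact Small-Signal Conditions

Fix $\gamma\ge0$ and a finite list of DC *types* $(\alpha_m,\nu_m,\rho_m,\Lambda_m)$. The entries are positive, $\Lambda_m=\infty$ is allowed, and $\gamma\nu_m\le1$. We write $\mathrm j$ for the imaginary unit.

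**Condition 1 (Bus dynamics).**

1. At each bus outside the DC subnetworks, $g_i$ and $k_i$ are real rational, $k_i^{-1}\in\mathscr H_\infty$, and $g_ik_i$ is proper. Moreover, $y_i$ has no poles in $\overline{\mathbb C}_+$, and $\Re y_i>0$ on $\overline{\mathbb C}_+\setminus0$.
2. At each such bus, $\Re[(1+\mathrm j\gamma\Omega)y_i(\mathrm j\Omega)]\ge0$ for all $\Omega>0$.
3. The combined AC/DC graph is connected, and $y_i(0)>0$ for at least one bus of the system.

**Condition 2 (DC subnetworks).** Each DC subnetwork has some type $m$. This means that its control is $\alpha_m(1+s/\nu_m)$, its lines have $\rho_e\ge\rho_m$, and its strength is less than $\Lambda_m$.

Conditions 1.1 and 1.3 correspond to the bus conditions of [7]. Condition 1.2 adds nothing if $\gamma=0$. In general, it holds exactly when $\gamma\le\gamma_i$, where

$$\gamma_i=\inf\Big\{\frac{\Re y_i(\mathrm j\Omega)}{\Omega\,\Im y_i(\mathrm j\Omega)}:\ \Omega>0,\ \Im y_i(\mathrm j\Omega)>0\Big\} \tag{5}$$

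is the *damper time* of the bus. For a machine, it is the damper constant of [7]. The restriction $\gamma\nu_m\le1$ imposes Condition 1.2 on the HVDC converters themselves. Neither condition restricts the number of buses, the topology, or the AC susceptances.

Define

$$\Lambda^\star(\nu,\rho,\gamma)=\begin{cases}(1-\gamma\nu)\left(\dfrac{\sqrt\nu+\sqrt{(\nu+\rho)(1-\gamma\rho)}}{1-\gamma(\nu+\rho)}\right)^2,&\gamma(\nu+\rho)<1,\\[2mm]\infty,&\gamma(\nu+\rho)\ge1.\end{cases} \tag{6}$$

**Theorem 1 (Small-signal stability).** *All systems satisfying Conditions 1 and 2 are small-signal stable if and only if*

$$\Lambda_m\le\Lambda^\star(\nu_m,\rho_m,\gamma)\quad\text{for every }m.$$

*If this fails, then for suitable parameters the three-bus system satisfies both conditions and has a pole in the open right half-plane.*

The theorem has a phase interpretation. Seen through the control, a DC line has the response $1/[(1+s/\nu)(1+s/\rho)]$. Its lag exceeds $90^\circ$ above the frequency $\sqrt{\nu\rho}$. A condenser leads by $90^\circ-\arctan(\gamma\Omega)$. The two phases differ by more than $180^\circ$ at some frequency exactly when $\gamma(\nu+\rho)<1$. The finite value in (6) accounts for the damping contributed by the DC capacitors.

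**Corollary 1 (Unrestricted line strengths).** *Consider a finite catalog of devices from Table I that satisfy Condition 1.1 and are available in all ratings, together with DC types with $\Lambda_m=\infty$. Let $\gamma_{\min}$ be the least of the damper times $\gamma_i$ and the numbers $1/\nu_m$. All systems built from the catalog that satisfy Condition 1.3 are small-signal stable if and only if*

$$\gamma_{\min}(\nu_m+\rho_m)\ge1\quad\text{for every }m. \tag{7}$$

### B. Exact Large-Signal Conditions

Theorem 1 uses the positivity of the incremental stiffness of the AC lines. During a pole slip, that stiffness takes both signs. The next result shows that the benefit of the damper windings is then lost entirely.

**Theorem 2 (Sustained oscillations).** *All systems satisfying Conditions 1 and 2 are oscillation-free if and only if*

$$\Lambda_m\le\Lambda^\star(\nu_m,\rho_m,0)=\big(\sqrt{\nu_m}+\sqrt{\nu_m+\rho_m}\big)^2\quad\text{for every }m. \tag{8}$$

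*If (8) holds and the AC graph has no cycles, then also $\omega(t)\to0$ for every initial condition.*

*If (8) fails, let $\gamma_0\ge\gamma$ be any positive damper constant. For suitable values of its other parameters, the three-bus system satisfies both conditions and has an orbitally exponentially stable solution that is periodic modulo $2\pi$ in $\theta_0-\theta_1$. On this solution, $\theta_0-\theta_1$ increases without bound.*

For $\gamma>0$, the limit (8) is strictly smaller than (6). In particular, suppose that $\gamma(\nu+\rho)\ge1$. Then every network of the given devices is small-signal stable, at all ratings and line strengths. Nevertheless, one of these networks has an open set of initial conditions from which the condenser never synchronizes.

### C. A Lower Bound for All Admissible Controls

It is natural to ask whether a better control can restore the unrestricted guarantee of [7]. It can, but at a cost in DC voltage regulation.

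To measure this cost, consider a point-to-point link whose two converters have capacitance $C$ and $d=0$. Each is tied to a stiff AC grid through a susceptance $b$. Under equal load changes at both terminals, the DC line carries no current. The transfer function from load to DC voltage is then, up to sign,

$$H_v(s)=\big(Cs+b\,k(s)/s\big)^{-1}.$$

**Theorem 3 (Controls that are safe at all DC strengths).** *Let $k$ be admissible and $\rho>0$. Consider all systems satisfying Conditions 1.1 and 1.3 whose DC subnetworks use $k$, have $\rho_e\ge\rho$, and have arbitrary strength. The following are equivalent:*

1. *All these systems are small-signal stable.*
2. *All these systems are oscillation-free.*
3. *$\Omega\,\Im k(\mathrm j\Omega)\le\rho\,\Re k(\mathrm j\Omega)$ for all $\Omega>0$.*

*Every such control satisfies*

$$\|H_v\|_\infty\ge\frac1{\rho C}\qquad\text{for all }b,C>0. \tag{9}$$

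*The controls*

$$k(s)=\alpha\,\frac{1+s/\nu}{1+s/(\nu+\rho)} \tag{10}$$

*are admissible and satisfy 3). For fixed $\alpha,b,C$, they give $\|H_v\|_\infty\to1/(\rho C)$ as $\nu\to0$.*

By comparison, (2) gives $\|H_v\|_\infty=\nu/(\alpha b)$, which can be made arbitrarily small. The bound (9) holds for controls of any order, even if they are tuned with knowledge of $b$ and $C$.

## V. Application to Common Technologies

### A. Bus-Level Conditions

*1) Synchronous machines.* For a condenser, the ratio in (5) equals $\gamma_0$ at all frequencies. For a generator satisfying Condition 1.1,

$$\Re y_i-\gamma_0\Omega\,\Im y_i=\frac{k_g}{1+T_g^2\Omega^2},\qquad \lim_{\Omega\to\infty}\Re y_i=\frac J{\gamma_0}.$$

The ratio therefore exceeds $\gamma_0$ and tends to it. In particular, the governor does not relax (7).

*2) Dual-port converters.* If $\nu>d/C$, the ratio is $(d\nu+C\Omega^2)/[(C\nu-d)\Omega^2]$, which decreases to $1/(\nu-d/C)$. Otherwise $\Im y_i\le0$ at all frequencies.

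*3) Droop and VSM control.* Droop control has $\Im y_i=0$ and imposes no restriction. For a VSM, the ratio is $1/(T\Omega^2)$, so $\gamma_i=0$. A catalog containing a VSM thus violates (7) however small the time constant $\ell_e/r_e$ is. For such a catalog, neglecting DC line dynamics is not justified uniformly in the line strengths.

### B. System-Wide Conditions

The coherence condition of [7] is imposed on each DC network separately. In contrast, (7) requires $\nu_{m'}\le\nu_m+\rho_m$ for every pair of types. Two HVDC links, each perfectly coherent, can destabilize each other through one AC line.

If the inductances are unknown, the limits $\rho\to0$ apply. They are $4\nu/(1-\gamma\nu)$ in Theorem 1 and $4\nu$ in Theorem 2. Alternatively, (10) shows that filtering the dual-port control at the corner frequency $\nu+\rho$ removes both restrictions on DC strength.

### C. An Unstable Electromechanical Mode

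Consider two identical condensers, each tied by an AC line to one terminal of a symmetric HVDC link. With powers in per unit and frequencies in rad/s, take

$$J=0.025,\quad\gamma_0=0.01,\quad b=2.5,\quad\alpha=60,\quad\nu=\rho=5,\quad C=0.04,\quad r_e=0.02 .$$

The DC strength is $\lambda=2500$, whereas (6) is about $33$. The antisymmetric modes solve $s/b+(\gamma_0+1/s)/J+1/(C\eta(s))=0$, that is,

$$s^4+756s^3+20105s^2+31750s+1250000=0 .$$

The Hurwitz test fails, because $756\cdot20105\cdot31750<756^2\cdot1250000$. The unstable roots are approximately $0.35\pm7.8\,\mathrm j$, an oscillation near $1.2$ Hz.

Without the inductance, the polynomial is $s^3+3251s^2+6350s+250000$, and this mode lies near $-0.97\pm8.7\,\mathrm j$. Adding a small $d>0$ at both converters preserves the instability of the inductive model and makes the resistive model satisfy every condition of [7].

## VI. Conclusion

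For unloaded hybrid systems with identical dual-port controls on each DC network, we found the exact range of DC strengths in which topology-independent stability survives DC line inductance. The range is given by (6) for small signals and by (8) for sinusoidal AC power flow. Another admissible control can remove both limits, but only by accepting the DC voltage gain (9).

These are worst-case statements over topologies and ratings, and a particular network beyond the limits may be stable. They inherit the device models of [7] and neglect AC line dynamics, voltage magnitudes, and converter limits. The extremal examples may oscillate at frequencies where those effects matter, although the example of Sec. V-C lies in the electromechanical range. We have not treated loaded operating points, different controls within one inductive DC network, or controls that also measure the DC current.

## Appendix

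We write $\operatorname{He}X=(X+X^*)/2$. In Lemmas 2–4, Conditions 1.1 and 1.3 hold and the controls on the DC subnetworks are admissible.

### A. Preliminary Results

**Lemma 1.** *Let $k$ be given by (2), $0\le\gamma\nu\le1$, and $\lambda>0$. Then $\Re[(1+\mathrm j\gamma\Omega)\eta(\mathrm j\Omega;\lambda,\rho)]$ is positive for all $\Omega>0$ if $\lambda<\Lambda^\star$, and negative for some $\Omega>0$ if $\lambda>\Lambda^\star$. Moreover, $\Lambda^\star$ is nondecreasing in $\rho$, and strictly increasing in $\gamma$ while it is finite.*

*Proof.* Put $w=\Omega^2$, $\varepsilon=1-\gamma\nu$, and $f=\varepsilon-\gamma\rho$. Expanding (4) gives

$$\Re[(1+\mathrm j\gamma\Omega)\eta]=\frac{\nu\,q(w)}{\alpha(\nu^2+w)(\rho^2+w)},\qquad q(w)=\varepsilon w(w+\rho^2)+\lambda\rho(\nu\rho-fw). \tag{11}$$

By the inequality of arithmetic and geometric means, $\inf_{w>0}q(w)/w=\rho\chi$, where

$$\chi=2\sqrt{\varepsilon\nu\lambda}+\varepsilon\rho-f\lambda .$$

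If $f\le0$, then $\chi>0$ for every $\lambda>0$. If $f>0$, then $\chi$ is a concave quadratic in $\sqrt\lambda$ that is positive at zero. Its positive root is

$$\sqrt\lambda=\sqrt\varepsilon\,\big(\sqrt\nu+\sqrt{\nu+f\rho}\big)/f .$$

Since $\nu+f\rho=(\nu+\rho)(1-\gamma\rho)$, this root is $\sqrt{\Lambda^\star}$.

Finally, $\chi$ is increasing in $\rho$. For $\varepsilon>0$, the ratio $\chi/\varepsilon=2\sqrt{\nu\lambda/\varepsilon}+\rho-\lambda+\gamma\rho\lambda/\varepsilon$ is strictly increasing in $\gamma$. ∎

**Lemma 2.** *The matrix $Y$ has the following properties.*

1. *It has no poles in $\overline{\mathbb C}_+$ and is invertible on $\overline{\mathbb C}_+\setminus0$. A block (3) with $\mathbf D\ne0$ is also invertible at $0$.*
2. *$Z=Y^{-1}$ is proper, and $Y(s)=sM+O(1)$ at infinity with diagonal $M\succeq0$. If $M=0$, then $Y(\infty)$ is diagonal and nonnegative.*
3. *$Y(0)$ is symmetric and positive semidefinite, and $\ker Y(0)\cap\ker L_{\rm ac}=\{0\}$.*

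*Proof.* An admissible control has no poles or zeros in $\overline{\mathbb C}_+$, so $Y$ has no poles there. The scalar blocks are nonzero on $\overline{\mathbb C}_+\setminus0$.

Suppose that $(s\mathbf C+\mathbf D+L_{\rm dc}(s))x=0$ with $\Re s\ge0$. Multiply by $x^*$ and take real parts. Because $\Re[\rho_e/(s+\rho_e)]>0$, we obtain $\mathbf Dx=0$ and $a_e^\top x=0$ for all $e$. Thus $x$ is constant and $s\mathbf Cx=0$. This forces $x=0$ if $s\neq0$ or $\mathbf D\ne0$, which proves 1).

At infinity, $Y_{\rm dc}=(s/k)(\mathbf C+O(1/s))$ and $1/k$ is bounded. The functions $y_i$ and $s/k$ are positive real with proper inverses. This gives 2).

The blocks of $Y(0)$ are $y_i(0)\ge0$ and $(\mathbf D+L_{\rm dc}(0))/k(0)$. A vector in both kernels is constant along every AC and DC line and vanishes wherever $y_i(0)>0$. By Condition 1.3 it is zero. ∎

**Lemma 3.** *Let $\gamma\ge0$. Suppose that $\operatorname{He}[(1+\mathrm j\gamma\Omega)Y(\mathrm j\Omega)]\succeq0$ for all $\Omega>0$, with strict inequality if $\gamma=0$. Then $(1+\gamma s)Y$ is positive real and the system is small-signal stable.*

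*Proof.* If $\gamma>0$, the hypothesis forces $M=0$, since the Hermitian part equals $-\gamma\Omega^2M+O(\Omega)$. By Lemma 2, in either case $(1+\gamma s)Y$ is the sum of $sM'$, with real diagonal $M'\succeq0$, and a function bounded and analytic in the right half-plane. The minimum principle gives $\operatorname{He}[(1+\gamma s)Y(s)]\succeq0$ on $\overline{\mathbb C}_+$.

Let $s\in\overline{\mathbb C}_+\setminus0$ and $(Y(s)+L_{\rm ac}/s)x=0$. Then

$$0=\Re\big[x^*(1+\gamma s)Y(s)x\big]+\big(\gamma+\Re(1/s)\big)\,x^*L_{\rm ac}x,$$

and both terms are nonnegative. If $\gamma>0$ or $\Re s>0$, then $L_{\rm ac}x=0$. Hence $Y(s)x=0$, and $x=0$ by Lemma 2. Otherwise, the strict inequality gives $x=0$. Thus $H$ has no poles in $\overline{\mathbb C}_+\setminus0$.

For $s=0$, use an orthonormal basis adapted to $\operatorname{range}L_{\rm ac}\oplus\ker L_{\rm ac}$, and multiply the first block row of $Y+L_{\rm ac}/s$ by $s$. The resulting matrix is analytic at $0$, where it is block triangular. Its diagonal blocks are the restriction of $L_{\rm ac}$ to its range and the compression of $Y(0)$ to $\ker L_{\rm ac}$. Both are positive definite, by Lemma 2. So $H$ is analytic at $0$.

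Finally, $H=(I+ZL_{\rm ac}/s)^{-1}Z$ is proper and $K^{-1}\in\mathscr H_\infty$. ∎

**Lemma 4.** *If $\operatorname{He}Y(\mathrm j\Omega)\succ0$ for all $\Omega>0$, the system is oscillation-free. If the AC graph also has no cycles, then $\omega(t)\to0$.*

*Proof.* By Lemmas 2 and 3, $Z$ is proper and positive real, and it has no pole on the imaginary axis except possibly at $0$. Let $\dot x=Ax+Bu$ be the state equation of its minimal realization, with $u=-P(\theta)$.

The positive real lemma [14, Lemma 6.2] states that a minimal realization of a proper positive real function admits matrices $Q\succ0$, $W_1$, $W_2$ with

$$\tfrac{d}{dt}\tfrac12x^\top Qx=u^\top\omega-\tfrac12|W_1x+W_2u|^2 .$$

For $\Omega\neq0$, the matrix $W(\Omega)=W_2+W_1(\mathrm j\Omega I-A)^{-1}B$ then satisfies $W^*W=2\operatorname{He}Z(\mathrm j\Omega)\succ0$.

Let $U(\theta)=\sum_{i<l}b_{il}(1-\cos(\theta_i-\theta_l))$, so that $\dot U=-u^\top\omega$. With $\theta$ on the torus, $\frac12x^\top Qx+U$ is nonincreasing and has compact sublevel sets. By LaSalle's principle, each limit set consists of bounded solutions, defined for all time, on which $W_1x+W_2u\equiv0$.

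Take Fourier transforms of such a solution in the sense of distributions. Away from $\Omega=0$, we have $\hat x=(\mathrm j\Omega I-A)^{-1}B\hat u$ and $W\hat u=0$, and $W$ has a smooth left inverse. Hence $\hat u$ and $\hat x$ are supported at $0$. Being bounded, $u$ and $x$ are constant, and so is $\omega$.

These constants satisfy $u=Y(0)\omega$. To see this, use controllability to steer the linear system from rest to $x$ in finite time, and then apply the constant input $u$. The Laplace transforms of this input and its output are related by $Y(s)$. Multiplying that relation by $s$ and letting $s\to0$ gives the claim.

Now $\dot U=-\omega^\top Y(0)\omega$ is constant and $U$ is bounded. Thus $Y(0)\omega=0$, and $P=0$ on the limit set.

If the AC graph has no cycles, $P=0$ implies that every line flow vanishes. The angle differences across lines are then constant, so $L_{\rm ac}\omega=0$. Lemma 2 gives $\omega=0$ on the limit set. ∎

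The last two lemmas concern the three-bus system with any admissible control.

**Lemma 5.** *Let bus 0 have dynamics $J\bar y(s)$, where $\bar y$ satisfies Condition 1.1. Suppose that for some $\Omega,\gamma_0>0$, the number $\bar y(\mathrm j\Omega)$ is a positive multiple of $\mathrm j\Omega/(1+\mathrm j\gamma_0\Omega)$ and*

$$\Re\eta(\mathrm j\Omega)<0,\qquad\Re[(1+\mathrm j\gamma_0\Omega)\eta(\mathrm j\Omega)]<0. \tag{12}$$

*Then for every sufficiently large $N$ there are $J,b>0$ such that $H$ has a pole in the open right half-plane.*

*Proof.* Since $L_{\rm ac}$ has rank one, $Y(s)+L_{\rm ac}/s$ is singular at a point of the open right half-plane if

$$\frac sb+\frac1{J\bar y(s)}+z_N(s)=0. \tag{13}$$

This is a real $2\times2$ linear system for $(1/b,1/J)$.

First set $s=\mathrm j\Omega$ and replace $z_N$ by $z=1/\eta(\mathrm j\Omega)$. After rescaling $\bar y$, we have $1/\bar y(\mathrm j\Omega)=\gamma_0-\mathrm j/\Omega$. The system is nonsingular, and its solution is

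$$\frac1J=-\frac{\Re z}{\gamma_0},\qquad\frac1b=-\frac{\Re z+\gamma_0\Omega\,\Im z}{\gamma_0\Omega^2}.$$

The two numerators are $|z|^2$ times the two quantities in (12), so both components of the solution are positive. By continuity, (13) still has a positive solution when $N$ is large and $s$ is a point near $\mathrm j\Omega$ with $\Re s>0$. That point is a pole of $H$. ∎

**Lemma 6.** *Let bus 0 be a condenser with any $\gamma_0>0$, and suppose that $\Re\eta(\mathrm j\Omega_0)<0$ for some $\Omega_0>0$. For every sufficiently large $N$ there is $J>0$ with the following property. For all sufficiently small $b>0$, the large-signal model has an orbitally exponentially stable periodic solution on which $\delta=\theta_0-\theta_1$ satisfies $\dot\delta>0$.*

*Proof.* Take $N$ so large that $\Re z_N(\mathrm j\Omega_0)<0$. By Lemma 2, $z_N$ is stable and proper. Also $z_N(\infty)=\lim_{s\to\infty}k(s)/s\ge0$.

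The rational function $\Re z_N(\mathrm j\Omega)$ has finitely many critical values. Choose $J$ so that $-\gamma_0/J$ lies between $\Re z_N(\mathrm j\Omega_0)$ and $0$ and is not one of them. Then

$$F(\Omega)=\gamma_0/J+\Re z_N(\mathrm j\Omega)$$

is negative at $\Omega_0$ and positive at infinity. Its largest zero $\Omega_*>\Omega_0$ satisfies $F'(\Omega_*)>0$.

*Return map.* Write $\gamma_0/J+z_N(s)=c_0+c^\top(sI-A)^{-1}B$, where $A$ is the Hurwitz state matrix of the DC subnetwork. After dividing the DC state by $b$, the model becomes

$$\dot\delta=\zeta+bh,\qquad\dot\zeta=-\frac bJ\sin\delta,\qquad\dot\xi=A\xi-B\sin\delta,\qquad h=c^\top\xi-c_0\sin\delta .$$

For $\zeta$ near $\Omega_*$, bounded $\xi$, and small $b$, we have $\dot\delta>0$. We can therefore use $\delta$ as the independent variable. The energy $E=\zeta^2/2$ satisfies

$$\frac{dE}{d\delta}=-\frac bJ\sin\delta+\frac{b^2}J\,\frac{h\sin\delta}{\zeta+bh}.$$

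The return map from $\delta=0$ to $\delta=2\pi$ thus has the form

$$(E,\xi)\mapsto\big(E+b^2\Phi(E,\xi,b),\ \Psi(E,\xi,b)\big),\qquad\Phi=\frac1J\int_0^{2\pi}\frac{h\sin\delta}{\zeta+bh}\,d\delta .$$

The functions $\Phi$ and $\Psi$ are smooth, including at $b=0$.

*Existence.* At $b=0$, the variable $\zeta$ is constant and $\Psi$ is affine in $\xi$. Its linear part $\Psi_\xi=\exp(2\pi A/\zeta)$ has spectral radius less than one. Its fixed point $\xi_0(E)$ is the initial value of the periodic solution

$$\xi(\delta)=-\Im\big[(\mathrm j\zeta I-A)^{-1}Be^{\mathrm j\delta}\big].$$

Along this solution, $h=-\Im[(\gamma_0/J+z_N(\mathrm j\zeta))e^{\mathrm j\delta}]$. Therefore

$$\phi(E):=\Phi(E,\xi_0(E),0)=-\frac{\pi F(\zeta)}{J\zeta}.$$

At $E_*=\Omega_*^2/2$, we have $\phi(E_*)=0$ and $\phi'(E_*)<0$. Apply the implicit function theorem first to $\Psi=\xi$ and then to $\Phi=0$. This gives a fixed point of the return map for all small $b$, converging to $(E_*,\xi_0(E_*))$ as $b\to0$.

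*Stability.* The Jacobian at the fixed point is

$$\begin{bmatrix}1+b^2\Phi_E&b^2\Phi_\xi\\ \Psi_E&\Psi_\xi\end{bmatrix}.$$

As $b\to0$, all but one of its eigenvalues converge to those of $\exp(2\pi A/\Omega_*)$, which lie inside the unit circle. The remaining eigenvalue $\sigma$ is simple, real, and tends to $1$. By the Schur complement,

$$\sigma=1+b^2\big[\Phi_E+\Phi_\xi(\sigma I-\Psi_\xi)^{-1}\Psi_E\big].$$

Since $\xi_0'=(I-\Psi_\xi)^{-1}\Psi_E$ at $b=0$, the bracket tends to $\phi'(E_*)<0$. Hence $0<\sigma<1$ for small $b>0$, and the periodic solution is orbitally exponentially stable. ∎

### B. Proof of the Main Results

*Proof of Theorem 1.* For sufficiency, we verify the hypothesis of Lemma 3 block by block. The scalar blocks satisfy it by Condition 1.

For a DC block of type $m$, let $s=\mathrm j\Omega$ with $\Omega>0$, and define

$$c=\Re\frac{(1+\gamma s)s}{k},\qquad c'=\Re\frac{1+\gamma s}{k},\qquad h_e=\Re\frac{(1+\gamma s)\rho_e}{(s+\rho_e)k}.$$

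Then $c'>0$. Also $c\ge0$ because $\gamma\nu_m\le1$, and $c>0$ if $\gamma=0$. Let $e_0$ minimize $h_e$. We obtain

$$\operatorname{He}[(1+\gamma s)Y_{\rm dc}]=c\mathbf C+c'\mathbf D+\sum_e\frac{h_e}{r_e}a_ea_e^\top\ \succeq\ c\mathbf C+h_{e_0}L_{\rm dc}(0). \tag{14}$$

After congruence by $\mathbf C^{-1/2}$, the eigenvalues of the right side are

$$c+h_{e_0}\lambda=\Re[(1+\gamma s)\eta(s;\lambda,\rho_{e_0})],$$

where $\lambda$ ranges over the eigenvalues of $\mathbf C^{-1/2}L_{\rm dc}(0)\mathbf C^{-1/2}$. These satisfy

$$0\le\lambda<\Lambda_m\le\Lambda^\star(\nu_m,\rho_m,\gamma)\le\Lambda^\star(\nu_m,\rho_{e_0},\gamma).$$

For $\lambda=0$ the eigenvalue is $c$, and for $\lambda>0$ it is positive by Lemma 1. So Lemma 3 applies.

For necessity, choose $\lambda$ with $\Lambda^\star(\nu_m,\rho_m,\gamma)<\lambda<\Lambda_m$. If $\gamma>0$, set $\gamma_0=\gamma$. If $\gamma=0$, choose $\gamma_0>0$ so small that $\Lambda^\star(\nu_m,\rho_m,\gamma_0)<\lambda$. In both cases $\gamma_0<1/\nu_m$.

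Lemma 1 gives a frequency $\Omega$ at which the second inequality of (12) holds. The function $t\mapsto\Re[(1+\mathrm jt\Omega)\eta(\mathrm j\Omega)]$ is affine. It is positive at $t=1/\nu_m$ and negative at $t=\gamma_0$, so it is negative at $t=0$. This is the first inequality of (12).

Apply Lemma 5 to a condenser with damper constant $\gamma_0$, taking $N$ so large that $\lambda(1+1/N)<\Lambda_m$. The resulting unstable system satisfies Conditions 1 and 2. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 1 with $\gamma=\gamma_{\min}$.

For necessity, suppose first that a device in the catalog has $\gamma_i(\nu_m+\rho_m)<1$. By Sec. V-A, its ratio in (5), which we denote by $\gamma_0(\Omega)$, is positive for large $\Omega$ and tends to $\gamma_i$. At such a frequency, $y_i(\mathrm j\Omega)$ is a positive multiple of $\mathrm j\Omega/(1+\mathrm j\gamma_0(\Omega)\Omega)$.

Fix $\Omega$ so large that the coefficient of $\lambda$ in (11) is negative both for $\gamma=0$ and for $\gamma=\gamma_0(\Omega)$. Then (12) holds for large $\lambda$, and Lemma 5 gives an unstable system.

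If instead $\nu_{m'}>\nu_m+\rho_m$, apply the same argument to a converter of type $m'$ with $d=0$, whose damper time is $1/\nu_{m'}$. Join it to one more converter of that type by a DC line of small conductance and $\rho_e=\rho_{m'}$. By Rouché's theorem, the zero of $\det(Y+L_{\rm ac}/s)$ in the open right half-plane persists. ∎

*Proof of Theorem 2.* If (8) holds, then (14) with $\gamma=0$ and Condition 1.1 give $\operatorname{He}Y(\mathrm j\Omega)\succ0$ for all $\Omega>0$. Lemma 4 proves the positive statements.

Otherwise, choose $\lambda$ with $\Lambda^\star(\nu_m,\rho_m,0)<\lambda<\Lambda_m$. Lemma 1 gives $\Omega_0$ with $\Re\eta(\mathrm j\Omega_0)<0$. Apply Lemma 6 with $N$ so large that $\lambda(1+1/N)<\Lambda_m$. The condenser satisfies Condition 1.2 because $\gamma_0\ge\gamma$. On the periodic solution, $P_0=b\sin\delta$ does not converge to zero. ∎

*Proof of Theorem 3.* Admissibility gives $\Im k(\mathrm j\Omega)>0$ for $\Omega>0$. If 3) holds, then $\Re k>0$ and, for every $\rho_e\ge\rho$,

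$$\Re[(\mathrm j\Omega+\rho_e)k]=\rho_e\Re k-\Omega\,\Im k\ge0 .$$

In the equality in (14), taken with $\gamma=0$, we therefore have $c>0$, $c'>0$, and $h_e\ge0$. Thus $\operatorname{He}Y(\mathrm j\Omega)\succ0$, and Lemmas 3 and 4 give 1) and 2).

If 3) fails at some $\Omega$, then $\Re[1/((\mathrm j\Omega+\rho)k)]<0$. Hence $\Re\eta(\mathrm j\Omega)<0$ for large $\lambda$, and Lemma 6 contradicts 2). For small $\gamma_0>0$, both inequalities in (12) hold, and Lemma 5 contradicts 1).

To prove (9), write

$$\frac1{H_v(\mathrm j\Omega)}=\frac{b\,\Im k}{\Omega}+\mathrm j\Big(C\Omega-\frac{b\,\Re k}{\Omega}\Big).$$

The imaginary part is negative for small $\Omega$ because $k(0)>0$. It is positive for large $\Omega$ because $k=O(\Omega)$. At a frequency where it vanishes, $b\,\Re k=C\Omega^2$, and 3) gives

$$0<\frac1{H_v(\mathrm j\Omega)}=\frac{b\,\Im k}{\Omega}\le\frac{\rho\,b\,\Re k}{\Omega^2}=\rho C .$$

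This proves (9).

Now let $k$ be given by (10). The function $s/k$ is a positive multiple of $s+\rho s/(s+\nu)$, so $k$ is admissible. Statement 3) reduces to $\rho\Omega^2\le\rho(\Omega^2+\nu(\nu+\rho))$, which holds. Moreover,

$$\frac1{H_v(s)}=Cs+\frac{\alpha b}s+\frac{\kappa}{s+\nu+\rho},\qquad\kappa=\frac{\alpha b\rho}\nu,$$

so $H_v$ is stable. Put $t=\kappa/(\Omega^2+(\nu+\rho)^2)$. At $s=\mathrm j\Omega$, the real part of this expression is $(\nu+\rho)t$, and the imaginary part is $\Omega(C-t)-\alpha b/\Omega$.

Fix $\epsilon\in(0,1)$. If $t\ge(1-\epsilon)C$, the real part is at least $(1-\epsilon)\rho C$. Otherwise, $\Omega^2>\kappa/C-(\nu+\rho)^2$, and the imaginary part exceeds $\epsilon C\Omega-\alpha b/\Omega$. Since $\kappa\to\infty$ as $\nu\to0$, this tends to infinity uniformly over such $\Omega$. Hence

$$\limsup_{\nu\to0}\|H_v\|_\infty\le\frac1{(1-\epsilon)\rho C}.$$

Letting $\epsilon\to0$ and using (9) completes the proof. ∎
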